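\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\vn}{\mbf{n}}
\newcommand{\vt}{\mbf{t}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title[A short proof of the CLT for cluster functionals]{A short proof of the
dependent Lindeberg central limit theorem for cluster functionals on stationary
random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
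In this note, we give a short proof of G\'omez-Garc\'ia's central limit theorem
for the finite-dimensional distributions of empirical processes of cluster
functionals on a stationary random field. The hypotheses are unchanged and the
lattice may have any dimension. The proof consists of one telescoping sum of
complex numbers and a second-order expansion of $e^{\im x}$. It introduces no
Gaussian array, no independent copies and no moments of order greater than two,
and it invokes no other central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

When a large data set is searched for rare events, the few informative
observations tend to occur close to one another. A common way to handle this is
to cut the sample into blocks, to regard the informative values of each block as
one \emph{cluster}, and to add up a function of these clusters. Drees and
Rootz\'en \cite{DR} developed the limit theory of such sums for $\beta$-mixing
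time series. G\'omez-Garc\'ia obtained finite-dimensional convergence with a
condition on covariances of complex exponentials in place of mixing, first for
time series \cite{G14} and then for random fields \cite[Theorem~3]{G20}. Our
purpose is to prove this last theorem in a simpler way.

\medskip

We recall the setting of \cite{G20}. Fix $d,p\in\NN$ and write
$[j]:=\{1,\ldots,j\}$ and $\mbf{1}:=(1,\ldots,1)$. For
$\vn=(n_1,\ldots,n_d)\in\NN^d$, the notation $\vn\to\infty$ stands for
$\min_i n_i\to\infty$. We are given a strictly stationary $\RR^p$-valued field
$(X_{\mbf{s}})_{\mbf{s}\in\NN^d}$, a Borel \emph{relevance set}
$A\subseteq\RR^p\setminus\{0\}$ and measurable normalizations
$L_\vn:\RR^p\to\RR^p$. Put
\[
X_{\vn,\mbf{s}}:=L_\vn(X_{\mbf{s}})\,\II_A(X_{\mbf{s}}),\qquad
v_\vn:=\PP(X_{\vn,\mbf{1}}\in A).
\]
In \cite{G20} the law of $X_{\vn,\mbf{1}}$ given $X_{\vn,\mbf{1}}\in A$ is also
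supposed to have a non-degenerate limit; this will not be needed.

\medskip

Given side lengths $r_i=r_{n_i}\in\NN$, let $m_i:=\lfloor n_i/r_i\rfloor$ and
$D_{\vn,d}:=[m_1]\times\cdots\times[m_d]$. The \textbf{blocks} are the arrays
\[
Y_{\vn,\mbf{j}}:=\big(X_{\vn,\mbf{s}}\ :\ (j_i-1)r_i<s_i\le j_ir_i
\text{ for all } i\in[d]\big),\qquad \mbf{j}\in D_{\vn,d}.
\]
Since the field is stationary, all of them have the law of
$Y_\vn:=Y_{\vn,\mbf{1}}$.

\medskip

Let $E\subseteq\RR^p$ be a Borel set containing $0$, the set $A$ and the values
of the $X_{\vn,\mbf{s}}$. The \textbf{core} $\mc{C}(y)$ of a finite rectangular
$E$-valued array $y$ is the smallest rectangular sub-array containing every
entry of $y$ that lies in $A$, with $\mc{C}(y):=0$ if there is no such entry. A
\textbf{cluster functional} is a real measurable function $f$ of such arrays
satisfying $f=f\circ\mc{C}$ and $f(0)=0$. A class $\mc{F}$ of cluster
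functionals indexes the \textbf{empirical process}
\begin{equation}\label{PE}
Z_\vn(f):=\frac{1}{\sqrt{n_\vn v_\vn}}\sum_{\mbf{j}\in D_{\vn,d}}
\big(f(Y_{\vn,\mbf{j}})-\EE f(Y_{\vn,\mbf{j}})\big),\qquad f\in\mc{F},
\end{equation}
where $n_\vn:=n_1\cdots n_d$. We also write $r_\vn:=r_1\cdots r_d$.

\medskip

The theorem states that the finite-dimensional distributions (\textbf{fidis}) of
\eqref{PE} are asymptotically Gaussian when the Lindeberg condition holds, the
covariances converge, and a dependence coefficient $T_\vn$ tends to zero. Its
proof in \cite{G20} follows the replacement method of Bardet, Doukhan, Lang and
Ragache \cite{BDLR}: the contribution of each block is exchanged first for an
independent copy and then for a Gaussian vector. This takes multivariate Taylor
formulas, moment comparisons for Gaussian vectors, two lemmas under an auxiliary
moment assumption of order $2+\delta$, and a further estimate from \cite{BDLR}
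to return to the Lindeberg condition.

\medskip

Here we only observe that adding one block to a sum multiplies its
characteristic function by a real number $q$, the same for every block, up to
one term of $T_\vn$ and one Taylor remainder. Summing these errors proves the
theorem.

\medskip

Both ingredients are classical. Telescoping a characteristic function into
covariances of exponentials is the usual step in Bernstein's blocking method and
in Newman's inequality \cite{Newman}; it is written out, for example, in
\cite[proof of Theorem~14]{AO}, and related dependence conditions appear in
\cite{Withers}. There it serves to pass to independent summands, to which a
central limit theorem is then applied. The expansion of $e^{\im x}$, its
truncation and the factor $q$ come from the textbook proof of Lindeberg's
theorem \cite[Theorem~27.2]{Billingsley}, which involves a comparison of
products of its own. What we do is merge the two stages: by telescoping against
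$q$ directly, we never pass through independent summands.

\medskip

Section~\ref{Res} contains the assumptions, one lemma and the proof of the
theorem. Beyond calculus, the convergence rests only on L\'evy's continuity
theorem: random vectors in $\RR^k$ converge in distribution to $W$ if their
characteristic functions converge pointwise to that of $W$
\cite[Section~29]{Billingsley}. The application to the iso-extremogram in
\cite[Section~3]{G20} is not revisited.

\section{Results}\label{Res}

We work under the three assumptions of \cite{G20}, all limits being taken as
$\vn\to\infty$.
\begin{itemize}
\item[\textbf{(Bas)}] $r_i=o(n_i)$ for every $i\in[d]$, \
$r_\vn v_\vn\to\tau<\infty$ \ and \ $n_\vn v_\vn\to\infty$.
\item[\textbf{(Lin)}] For every $f\in\mc{F}$ and $\epsilon>0$,
\[
(r_\vn v_\vn)^{-1}\,\EE\Big[\big(f(Y_\vn)-\EE f(Y_\vn)\big)^2\,
\II_{\{|f(Y_\vn)-\EE f(Y_\vn)|>\epsilon\sqrt{n_\vn v_\vn}\}}\Big]
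\longrightarrow0.
\]
\item[\textbf{(Cov)}] For all $f,f'\in\mc{F}$, the quantity
$(r_\vn v_\vn)^{-1}\Cov\big(f(Y_\vn),f'(Y_\vn)\big)$ has a finite limit
$c(f,f')$.
\end{itemize}
In particular, $v_\vn>0$ and $f(Y_\vn)$ is square integrable for large $\vn$. As
a limit of covariance functions, $c$ is symmetric and non-negative definite, so
it is the covariance function of a centered Gaussian process
$(Z(f))_{f\in\mc{F}}$, possibly degenerate.

\medskip

Let $m:=m_1\cdots m_d$ and list $D_{\vn,d}$ in lexicographic order as
$\mbf{j}(1),\ldots,\mbf{j}(m)$. For $\mbf{f}_k=(f_1,\ldots,f_k)\in\mc{F}^k$ and
$\vt\in\RR^k$, set
\[
W_{\vn,j}:=\frac{1}{\sqrt{n_\vn v_\vn}}
\Big(f_a(Y_{\vn,\mbf{j}(j)})-\EE f_a(Y_\vn)\Big)_{a\in[k]},\qquad j\in[m],
\]
and
\begin{equation}\label{T}
T_{\vn,\vt}(\mbf{f}_k):=\sum_{j=1}^m\bigg|\Cov\bigg(
\exp\Big(\im\Big\langle\vt,\sum_{l=j+1}^m W_{\vn,l}\Big\rangle\Big),\,
\exp\big(\im\langle\vt,W_{\vn,j}\rangle\big)\bigg)\bigg|.
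\end{equation}
Empty sums are zero. For complex variables,
$\Cov(U,V):=\EE[UV]-\EE U\,\EE V$, as in the proof of \cite[Lemma~2]{G20}. The
index sets spelled out in \cite{G20} consist exactly of the lexicographic
successors of a given block. Hence \eqref{T} is the coefficient $T_{\vn,\vt}$ of
that paper when $d=2$, and its coefficient $T^*_{\vn,\vt}$ when $d=3$.

\medskip

Throughout, $g(x):=\min(x^2,|x|^3)$ for $x\in\RR$.

\begin{lem}[Telescoping lemma]\label{lem}
Let $\xi_1,\ldots,\xi_m$ be identically distributed real random variables, not
necessarily independent, with $\EE\xi_1=0$ and $\EE\xi_1^2\le2$. Put
$q:=1-\frac12\EE\xi_1^2$ and $S_j:=\xi_{j+1}+\cdots+\xi_m$ for $0\le j\le m$.
Then
\[
\big|\EE e^{\im S_0}-q^m\big|\le
\sum_{j=1}^m\big|\Cov(e^{\im S_j},e^{\im\xi_j})\big|+m\,\EE g(\xi_1).
\]
\end{lem}

\noindent\textbf{Proof.}
By Taylor's formula and the bound $|1-e^{\im y}|\le\min(2,|y|)$,
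\[
\Big|e^{\im x}-1-\im x+\frac{x^2}{2}\Big|
=x^2\,\Big|\int_0^1(1-u)(1-e^{\im ux})\,du\Big|\le g(x).
\]
Hence $|\EE e^{\im\xi_j}-q|\le\EE g(\xi_1)$ for every $j$. Let
$\psi_j:=\EE e^{\im S_j}$. Since $S_{j-1}=S_j+\xi_j$,
\begin{equation}\label{step}
\psi_{j-1}-q\,\psi_j=\Cov(e^{\im S_j},e^{\im\xi_j})
+\big(\EE e^{\im\xi_j}-q\big)\psi_j .
\end{equation}
Multiply \eqref{step} by $q^{j-1}$ and sum over $j\in[m]$. The left side
telescopes to $\psi_0-q^m$, because $\psi_m=1$. The right side obeys the stated
bound, because $0\le q\le1$ and $|\psi_j|\le1$.
\hfill$\square$

\begin{thm}[CLT for cluster functionals; G\'omez-Garc\'ia \cite{G20}]\label{main}
Let $d\in\NN$ and assume (Bas), (Lin) and (Cov). Assume also that
$T_{\vn,\vt}(\mbf{f}_k)\to0$ whenever $k\in\NN$, $\mbf{f}_k\in\mc{F}^k$ and
$\vt\in\RR^k$. Then the fidis of $(Z_\vn(f))_{f\in\mc{F}}$ converge to those of
the centered Gaussian process $(Z(f))_{f\in\mc{F}}$ with covariance function
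$c$.
\end{thm}

\noindent\textbf{Proof.}
Fix $\mbf{f}_k$ and $\vt$, and let $\Sigma:=(c(f_a,f_b))_{a,b\in[k]}$. The
variables $\xi_j:=\langle\vt,W_{\vn,j}\rangle$ are centered and identically
distributed, and their sum is $\sum_a t_aZ_\vn(f_a)$. Write
$W_{\vn,1}=(U_1,\ldots,U_k)$. As $r_i=o(n_i)$, we have $m\to\infty$ and
$mr_\vn/n_\vn\to1$, so (Cov) and (Lin) read
\begin{equation}\label{hyp}
m\,\EE[U_aU_b]\longrightarrow c(f_a,f_b),\qquad
m\,\EE\big[U_a^2\,\II_{\{|U_a|>\epsilon\}}\big]\longrightarrow0 .
\end{equation}
The first limit gives $m\,\EE\xi_1^2\to\vt^T\Sigma\vt$. Therefore
Lemma~\ref{lem} applies for large $\vn$, and
\begin{equation}\label{bound}
\Big|\EE\exp\Big(\im\sum_{a=1}^k t_aZ_\vn(f_a)\Big)-q^m\Big|
\le T_{\vn,\vt}(\mbf{f}_k)+m\,\EE g(\xi_1),
\end{equation}
where
\[
q^m=\Big(1-\frac{\vt^T\Sigma\vt+o(1)}{2m}\Big)^m
\longrightarrow e^{-\vt^T\Sigma\vt/2}.
\]

It remains to bound the last term of \eqref{bound}. With $K:=1+\sum_a|t_a|$, we
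have $|\xi_1|\le K\max_a|U_a|$. Since $g(x)$ increases with $|x|$ and
$g(Kx)\le K^3g(x)$, for every $\epsilon>0$
\[
g(\xi_1)\le K^3\sum_{a=1}^k g(U_a)
\le K^3\sum_{a=1}^k\Big(\epsilon\,U_a^2+U_a^2\,\II_{\{|U_a|>\epsilon\}}\Big).
\]
By \eqref{hyp}, $\limsup m\,\EE g(\xi_1)\le\epsilon K^3\sum_a c(f_a,f_a)$, and
$\epsilon$ is arbitrary. So the right side of \eqref{bound} tends to zero.
L\'evy's continuity theorem, applied along any sequence of indices
$\vn\to\infty$, now shows that $(Z_\vn(f_1),\ldots,Z_\vn(f_k))$ converges in
distribution to $\mc{N}_k(\mbf{0},\Sigma)$.
\hfill$\square$

\medskip

We end with two comments on the hypotheses, neither of which is needed above.

\begin{rmk}
The same proof gives slightly more. From (Bas) it uses only $r_i=o(n_i)$ and
$v_\vn>0$. The blocks may be listed in any order; for $d=1$, the reverse order
gives the coefficient of \cite[Theorem~1]{G14}. Finally, let $\gamma_j$ be the
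$j$-th covariance in \eqref{T} and $\Gamma_l:=\gamma_1+\cdots+\gamma_l$. The
covariances enter the proof only through
\[
\sum_{j=1}^m q^{j-1}\gamma_j
=\sum_{l=1}^{m-1}(q^{l-1}-q^l)\,\Gamma_l+q^{m-1}\Gamma_m ,
\]
which is a convex combination of the $\Gamma_l$. So the hypothesis
$\sum_j|\gamma_j|\to0$ can be relaxed to $\max_l|\Gamma_l|\to0$.
\end{rmk}

\begin{rmk}
The covariance in \eqref{T} has to be read without complex conjugation, since
the statement is false otherwise. Take $d=p=r_1=1$, $A=\RR\setminus\{0\}$, $L_n$
the identity and $\mc{F}=\{f\}$, where $f$ adds up the entries of a block. Let
$\theta=\pm1/4$ with equal probabilities. Given $\theta$, let $(X_j)$ be a
centered stationary Gaussian sequence with variance $1+2\theta$, covariance
$\theta$ at lag one and covariance $0$ at larger lags; it exists because
$1+2\theta\ge2|\theta|$. Then $v_n=1$, and (Bas), (Lin) and (Cov) hold with
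$c(f,f)=1$. For $\xi_j=tX_j/\sqrt n$ and $j<n$, we have
$\Var(S_j-\xi_j\mid\theta)=\Var(S_j\mid\theta)+t^2/n$. Thus, uniformly in $j<n$,
\[
\Cov(e^{\im S_j},e^{-\im\xi_j})
=\psi_j\,e^{-t^2/(2n)}\Big(1-\cosh\frac{t^2}{4n}\Big)=O(n^{-2}),
\]
while the covariance vanishes for $j=n$. The conjugated version of \eqref{T}
therefore tends to zero. However, $\Var(Z_n(f)\mid\theta)\to1+4\theta$, so
$Z_n(f)$ has the non-Gaussian limit $\frac12\delta_0+\frac12\mc{N}(0,2)$.
\end{rmk}

\end{document}
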